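\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\alg}[1]{\texttt{#1}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{I^{1}_{\epsilon+}}

\title{Optimistic Optimization of the Whole Pareto Front\\ at the Optimal Adaptive Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic tree search can optimize a black-box function without knowing its smoothness. For several objectives, Al-Dujaili and Suresh bounded the additive epsilon indicator of their algorithm \alg{MO-SOO}. Their bound never falls below a constant $\Psi$ of the problem, and it counts iterations, whose cost is not controlled. We first remove $\Psi$ from the analysis of \alg{MO-SOO}. We then give a parameter-free algorithm, \alg{MO-COO}, whose indicator after $v$ \emph{function evaluations} is $O((\ln^2 v/v)^{1/w})$, under weaker smoothness assumptions. The exponent $w$ is a new measure of the problem. It is at most the Pareto zooming dimension, and at most $m-1+b$ for $m$ objectives, where $b$ bounds the near-optimality dimension of the individual Pareto points. On the benchmark ZDT2 with $n$ variables, $w=1$ while the zooming dimension is at least $n-1$. A matching lower bound for randomized algorithms shows that the rate is minimax optimal under unknown smoothness, including the factor $\ln^2v$. Finally, on a class of problems where \alg{MO-COO} converges stretched-exponentially, every rank-based algorithm, \alg{MO-SOO} included, has worst-case indicator $\Omega(1/v)$.
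\end{abstract}

\section{Introduction}

Design and decision problems often involve several objectives that cannot be minimized at the same point. The answer to such a Multi-Objective Optimization (MOO) problem is a set of trade-offs, the \emph{Pareto front}, and a solver is expected to approximate all of it. We study the \emph{black-box} case, in which the solver can only evaluate the objectives at $v$ points of its choice. Evaluations are exact, and the smoothness of the objectives is unknown.

Several lines of work give guarantees for non-convex problems. In the worst case over Lipschitz functions of $n$ variables, the task reduces to covering the decision space~\cite{zilinskas}, which gives an error of order $v^{-1/n}$. Branch-and-bound methods enclose the front, but need computable lower bounds on the objectives~\cite{eichfelder}. For noisy evaluations, Nika et al.~\cite{nika} identify an accurate Pareto set under a Gaussian process model. Tur\u{g}ay et al.~\cite{turgay} bound the cumulative Pareto regret in terms of the \emph{Pareto zooming dimension}, given a known Lipschitz metric.

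For one objective, \emph{optimistic} methods need no such knowledge. Simultaneous Optimistic Optimization (\alg{SOO})~\cite{munos} and its refinement \alg{SequOOL}~\cite{bartlett} search a hierarchy of partitions, and their loss is governed by the number of near-optimal cells. Al-Dujaili and Suresh~\cite{mosoo} extended \alg{SOO} to MOO. Their main theorem bounds the additive epsilon indicator of the resulting algorithm, \alg{MO-SOO}. They later analyzed a scalarized variant~\cite{woo}.

These two results share two limitations. First, each bound has an offset that no budget reduces. In~\cite{mosoo} it is the indicator $\Psi$ of the extrema of the front, and in~\cite{woo} it is the indicator of one Tchebycheff optimum. Second, both count iterations, and one iteration of \alg{MO-SOO} can make a number of evaluations that is exponential in the depth of the tree.

This paper removes both limitations and determines the best possible rate.
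\begin{enumerate}[label=(\roman*)]
\item For \alg{MO-SOO} itself, we prove a bound in iterations that has no offset (Theorem~\ref{thm:mosoo}).
\item We propose Multi-Objective Crowding-based Optimistic Optimization (\alg{MO-COO}). After $v$ evaluations its indicator is $O((\ln^2v/v)^{1/w})$, where $w$ is the \emph{width dimension} (Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}). This dimension never exceeds the zooming dimension, and it can be smaller by an arbitrarily large factor. The same run satisfies a sharper form of the bound of~\cite{mosoo}.
\item No algorithm improves this rate by more than a constant factor uniformly over H\"older exponents and over an interval of values of $w$, however short (Theorem~\ref{thm:lower}). With one objective a single logarithm suffices, so the second one is a cost of having several objectives.
\item The change of complexity measure and the change of algorithm are both needed. The objective-wise dimensions of~\cite{mosoo} cannot guarantee more than the grid rate (Proposition~\ref{prop:dims}), and no rank-based algorithm has the guarantee of \alg{MO-COO} (Proposition~\ref{prop:rank}).
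\end{enumerate}

Section~\ref{sec:bg} fixes notation and recalls the bound to be improved. Section~\ref{sec:alg} describes \alg{MO-COO} and works through an example. Section~\ref{sec:conv} contains the upper bounds, the lower bounds and two illustrations. Section~\ref{sec:concl} concludes.

\section{Formal Background}\label{sec:bg}

We mostly keep the notation of~\cite{mosoo}.

\subsection{Multi-Objective Optimization}

The task is to minimize $\f=(f_1,\dots,f_m):\mathcal X\to\mathbb R^m$. We write $\y\preceq\z$, and say that $\y$ \emph{weakly dominates} $\z$, if $y_j\le z_j$ for all $j$. A scalar added to a vector is added to every coordinate.

\begin{definition}[Pareto front]
For $A\subseteq\mathbb R^m$, let $\alg{ND}(A)$ be the set of $\preceq$-minimal elements of $A$. The Pareto front is $\Y^*=\alg{ND}(\f(\mathcal X))$.
\end{definition}

\begin{definition}[Unary additive epsilon indicator~\cite{zitzler}]
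For a finite set $A\subseteq\f(\mathcal X)$,
\[
\ind(A)=\sup_{\y\in\Y^*}\ \min_{\z\in A}\ \max_{1\le j\le m}(z_j-y_j).
\]
\end{definition}

Note that $\ind(\alg{ND}(A))=\ind(A)$. Let $\x_j^*$ be a minimizer of $f_j$ with $\f(\x_j^*)\in\Y^*$. The \emph{conflict dimension} of~\cite{mosoo} is $\Psi=\ind(\{\f(\x_1^*),\dots,\f(\x_m^*)\})$. We also use the \emph{Pareto gap} from multi-objective bandits~\cite{drugan,turgay},
\[
\Delta(\z)=\sup_{\y\in\Y^*}\ \min_{1\le j\le m}(z_j-y_j).
\]

\subsection{Optimistic Optimization}

The decision space comes with a hierarchy of partitions, described by an infinite $K$-ary tree. The cell of the root is $\mathcal X$, and the cells of the children of a node partition the cell of that node. Let $\N_h$ be the set of all nodes at depth $h$. Each node $u$ has a representative point $\x_u$ in its cell, and we write $\f(u)=\f(\x_u)$. A search starts by evaluating the root. To \emph{expand} an evaluated node is to evaluate its $K$ children. A \emph{leaf} is an evaluated node that has not been expanded.

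The \emph{dyadic partition} of $[0,1]^n$ has $K=2^n$. Its cells at depth $h$ are cubes of side $2^{-h}$, represented by their centers.

\subsection{The \alg{MO-SOO} Algorithm and Its Bound}

\alg{MO-SOO} makes repeated \emph{sweeps} of the current tree. A sweep visits the depths $0,1,2,\dots$, one per \emph{iteration}, up to the smaller of the depth of the tree and a cap $h_{max}(t)$, where $t$ counts iterations. At each depth it expands the leaves that are non-dominated among the leaves of that depth and the nodes expanded earlier in the sweep. Its output $\Y_*^t$ is the set of non-dominated vectors evaluated so far.

Let $\delta_j(h)$ bound the deviation of $f_j$ from its representative value on any cell of depth $h$, and put
\[
\mathcal I_j^h=\{u\in\N_h: f_j(u)\le f_j(\x_j^*)+\delta_j(h)\}.
\]
The assumptions of~\cite{mosoo} give $|\mathcal I_j^h|\le C_j\delta_j(h)^{-d_j}$, where $d_j$ is the near-optimality dimension of $f_j$. Let $h(t)$ be the least $h$ with $h_{max}(t)\sum_{l\le h}\max_jC_j\delta_j(l)^{-d_j}\ge t$, and let $\acute h=\min(h(t),h_{max}(t)+1)$. Theorem~2 of~\cite{mosoo} states that
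\begin{equation}\label{eq:old}
\ind(\Y_*^t)<\Psi+\max_{1\le k,l\le m}\bigl(1+2C_k\delta_k(\acute h)^{-d_k}\bigr)\,\delta_l(\acute h).
\end{equation}
We quote~\eqref{eq:old} for comparison only. The proofs below use no outside results.

\section{Optimistic Optimization with Crowding}\label{sec:alg}

This section motivates the selection rule, states the algorithm, and gives an example.

\subsection{From Dominance to Crowding}

Non-domination is a poor criterion for spending evaluations. A slightly dominated node may contain a Pareto optimal solution. Conversely, there may be many nodes that are nearly optimal in one objective and poor in the others. These \emph{dominance-resistant} solutions~\cite{ikeda} have a small Pareto gap, so ranking by the gap does not exclude them either.

We therefore use two statistics. Let $\cP_h$ be the set of evaluated nodes at depth $h$. For $u\in\cP_h$ and a tolerance $\eta>0$, define the \emph{empirical gap} and the \emph{crowding count}
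\[
\hat\Delta(u)=\max_{u'\in\cP_h}\min_j\bigl(f_j(u)-f_j(u')\bigr),\qquad
\kappa_\eta(u)=\bigl|\{u'\in\cP_h:\f(u')\preceq\f(u)+\eta\}\bigr|.
\]
The second combines the dominance rank of Fonseca and Fleming~\cite{fonseca} with $\epsilon$-dominance~\cite{laumanns}; see~\cite{hale} for a related measure. We discard the nodes with $\hat\Delta>\eta$ and prefer the least crowded of the rest. The right tolerance is unknown, so all powers of two are tried.

\subsection{The \alg{MO-COO} Algorithm}

As in \alg{SequOOL}~\cite{bartlett}, each depth is visited once and receives a quota of expansions. Given a budget $v\ge3$, let $T=(v-1)/K$, $\lambda=\ln v$, and
\[
\pi(i)=\frac1{\ln(e+i/\lambda)}-\frac1{\ln(e+(i+1)/\lambda)},\qquad i=0,1,2,\dots
\]
These weights sum to one, and the mean value theorem gives
\begin{equation}\label{eq:pi}
1/\pi(i)\le(e\lambda+i+1)\ln^2\bigl(e+(i+1)/\lambda\bigr).
\end{equation}
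For $h\ge0$ and $k\in\mathbb Z$, the quotas are
\[
B_h=\Bigl\lfloor\frac{T\pi(h)}{2m+2}\Bigr\rfloor,\qquad
B_{h,k}=\Bigl\lfloor\frac{T\pi(h)\pi(|k|)}4\Bigr\rfloor .
\]
The method is stated in Algorithm~\ref{alg:coo}. Ties are broken arbitrarily, and if a quota exceeds the number of candidates then all candidates are selected. The quotas add up to
\[
(m+1)\sum_hB_h+\sum_{h,k}B_{h,k}\le T/2+T/2=T .
\]
Hence only finitely many are nonzero, and the algorithm stops after at most $1+KT=v$ evaluations.

\begin{algorithm}[t]
\KwIn{objectives $\f$, hierarchical partition, budget $v$}
evaluate the root; $\cP_0\gets\N_0$; $h\gets0$\;
\While{$\cP_h\ne\emptyset$}{
(S1) for each $j$, select the $B_h$ nodes of $\cP_h$ with the smallest $f_j$\;
(S2) select the $B_h$ nodes of $\cP_h$ with the smallest $\hat\Delta$\;
(S3) for each $k$ with $B_{h,k}>0$, put $\eta=2^{-k}$ and select the $B_{h,k}$ nodes of $\{u\in\cP_h:\hat\Delta(u)\le\eta\}$ with the smallest $\kappa_\eta$\;
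expand every node selected at least once\;
$\cP_{h+1}\gets$ the children of these nodes; $h\gets h+1$\;
}
\Return{$\Y_*^v=\alg{ND}(\{\f(u):u\text{ evaluated}\})$}
\caption{\alg{MO-COO}}\label{alg:coo}
\end{algorithm}

\subsection{A Worked Example}

Suppose that the nodes of $\cP_h$ have the vectors $\mathbf a=(2,2)$, $\mathbf b=(2.5,2.5)$, $\mathbf c=(4,4)$, $\mathbf d=(4,0)$, and $\mathbf e^i=(1/(10+i),\,2+2i)$ for $1\le i\le50$. Selection by non-domination expands $52$ nodes: $\mathbf a$, $\mathbf d$ and every $\mathbf e^i$. It passes over $\mathbf b$.

Now apply (S3) with $\eta=1$. Only $\mathbf c$ is discarded, since $\hat\Delta(\mathbf c)=2$. The crowding counts of $\mathbf a,\mathbf b,\mathbf d,\mathbf e^i$ are $2,2,1,i$. A quota of five therefore selects $\mathbf d,\mathbf e^1,\mathbf a,\mathbf b,\mathbf e^2$. The slightly dominated node is kept, and the long dominance-resistant tail is cut off.

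\section{Convergence Analysis}\label{sec:conv}

We state the assumptions, prove the finite-time bounds, and deduce consistency. We then prove the lower bounds and illustrate the rates on two problems.

\subsection{Assumptions}

\begin{enumerate}[label=A\arabic*]
\item\label{a1} \textbf{(bounded objectives)}: Each $f_j$ takes values in an interval of length $R>0$ and has a minimizer $\x_j^*$ with $\f(\x_j^*)\in\Y^*$.
\item\label{a2} \textbf{(one-sided smoothness at the front)}: There are positive non-increasing sequences $\delta_j(h)\to0$ such that every $\y\in\Y^*$ has an infinite branch $u_0(\y),u_1(\y),\dots$, starting at the root, with
\[
f_j(u_h(\y))\le y_j+\delta_j(h)\qquad\text{for all }h\text{ and }j.
\]
\end{enumerate}
We put $\delta(h)=\max_j\delta_j(h)$ and call $u_h(\y)$ the \emph{guide} of $\y$ at depth $h$. Neither algorithm is given $R$ or the $\delta_j$.

\begin{remark}
The setting of~\cite{mosoo} implies both assumptions, with the same $\delta_j$. There the $\x_j^*$ exist, and H\"older continuity and bounded cell diameters give $|f_j(\x)-f_j(u)|\le\delta_j(h)$ on the cell of every $u\in\N_h$. So one can take $R=2\delta(0)$, and take as guides the cells containing a preimage of $\y$. We need neither well-shaped cells nor any regularity away from the Pareto set. Assumption~\ref{a2} is a multi-objective form of the assumption of Grill et al.~\cite{grill}.
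\end{remark}

\subsection{Finite-Time Performance}

\subsubsection{Measuring the Problem}

Define
\[
\G_h=\{u\in\N_h:\Delta(\f(u))\le3\delta(h)\},\qquad
L_h=\max_{\y\in\Y^*}\bigl|\{u\in\N_h:\f(u)\preceq\y+3\delta(h)\}\bigr| .
\]
The size of $\G_h$ is the partition analogue of the Pareto zooming number of~\cite{turgay}. The number $L_h$ counts the nodes that are close to a single Pareto point in all objectives at once. Our measure lies between the two.

\begin{definition}[Width]
A set $\cS\subseteq\G_h$ is \emph{sparse} if, for every $u\in\cS$, at most $L_h$ nodes $u'\in\cS$ satisfy $\f(u')\preceq\f(u)+\delta(h)$. The \emph{width} $W_h$ is the largest size of a sparse set.
\end{definition}

\begin{definition}[Dimensions]
A problem has \emph{width dimension} $w\ge0$ if $W_h\le C\delta(h)^{-w}$ for some $C$ and all $h$. The \emph{zooming dimension} $d_P$ and the \emph{pointwise dimension} $b$ are defined in the same way from $|\G_h|$ and $L_h$. These exponents need not be minimal.
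\end{definition}

\begin{lem}\label{lem:width}
Let $h\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $u\in\N_h$ and $\f(u)\preceq\y+3\delta(h)$ for some $\y\in\Y^*$, then $u\in\G_h$.
\item $L_h\le W_h\le\min\bigl\{|\G_h|,\ m\lceil R/\delta(h)\rceil^{m-1}L_h\bigr\}$. In particular, one may take $w=\min(d_P,\,m-1+b)$.
\item If $m=2$ and $j\in\{1,2\}$, a sparse set has at most $L_h$ nodes whose value of $f_j$ lies in a given interval of length $\delta(h)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For every $\y'\in\Y^*$ there is a $j$ with $y_j\le y'_j$, and then $f_j(u)-y'_j\le3\delta(h)$.

(b) A set attaining the maximum in the definition of $L_h$ lies in $\G_h$ by (a) and has $L_h$ elements, so it is sparse. Clearly $W_h\le|\G_h|$. For the last bound we use a grid count of the kind used in~\cite{py}. Cut the range of each objective into $g=\lceil R/\delta(h)\rceil$ consecutive intervals of length at most $\delta(h)$. This gives boxes indexed by $\{1,\dots,g\}^m$. Group the indices into diagonals parallel to $(1,\dots,1)$. Each diagonal contains an index with an entry equal to $1$, so there are at most $mg^{m-1}$ diagonals. Given a sparse set and a diagonal that it meets, take a member $u$ in the highest occupied box. Every member $u'$ on that diagonal satisfies $\f(u')\preceq\f(u)+\delta(h)$, so there are at most $L_h$ of them.

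(c) Among these nodes, take $u$ with the largest value of the other objective. Each of them, say $u'$, satisfies $\f(u')\preceq\f(u)+\delta(h)$.
\end{proof}

\subsubsection{Bounding the Indicator in Iterations}

The offset in~\eqref{eq:old} disappears when the sweep argument of~\cite{munos} is applied to every point of the front.

\begin{thm}[$\ind$ for \alg{MO-SOO}]\label{thm:mosoo}
Assume \ref{a1} and \ref{a2}, and let $h_{max}$ be non-decreasing. If
\[
h\le h_{max}(\lfloor t/2\rfloor)+1\qquad\text{and}\qquad 2\bigl(h_{max}(t)+1\bigr)\Bigl(2+\sum_{l<h}L_l\Bigr)\le t,
\]
then \alg{MO-SOO} satisfies $\ind(\Y_*^t)\le\delta(h)$.
\end{thm}

\begin{proof}
Fix $\y\in\Y^*$ and let $\mathcal C=\bigcup_{l<h}\{u\in\N_l:\f(u)\preceq\y+\delta(l)\}$, so that $|\mathcal C|\le\sum_{l<h}L_l$. A sweep contributes at most $h_{max}(t)+1$ of the iterations $\lfloor t/2\rfloor+1,\dots,t$. These iterations therefore meet at least $|\mathcal C|+2$ sweeps and contain at least $|\mathcal C|$ complete ones.

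Suppose that $u_h(\y)$ has not been evaluated after iteration $t$. At the start of each of these complete sweeps, some guide $u_l(\y)$ with $l<h$ is a leaf. By the first hypothesis, the sweep reaches depth $l$. It either expands $u_l(\y)$ or expands a node of depth $l'\le l$ that weakly dominates it. Since $\delta(l)\le\delta(l')$, in both cases it expands a member of $\mathcal C$. No node is expanded twice, so all of $\mathcal C$ has been expanded by iteration $t$. But $\mathcal C$ contains $u_0(\y),\dots,u_{h-1}(\y)$, which is a contradiction. Hence $u_h(\y)$ has been evaluated, and $\f(u_h(\y))\preceq\y+\delta(h)$.
\end{proof}

If $b=0$, $\delta(h)$ decays geometrically and $h_{max}(t)=\sqrt t$, the bound is $e^{-\Omega(\sqrt t)}$. Section~\ref{sec:illust} gives such a problem on which no $v$ points have indicator below $1/(4v)$. The iterations of \alg{MO-SOO} can thus be very expensive, and a useful bound has to count evaluations.

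\subsubsection{Bounding the Indicator in Evaluations}

The next lemma shows that the guides come early in the orders used by (S2) and (S3), although the algorithm sees only part of each level.

\begin{lem}\label{lem:step}
Suppose that $\cP_h$ contains all guides of depth $h$, and let $\delta(h)\le\eta\le2\delta(h)$. Then
\[
\cS'=\{u\in\cP_h:\hat\Delta(u)\le\eta\}\qquad\text{and}\qquad\cS=\{u\in\cS':\kappa_\eta(u)\le L_h\}
\]
both contain all guides of depth $h$. Moreover, $|\cS'|\le|\G_h|$ and $|\cS|\le W_h$.
\end{lem}

\begin{proof}
Let $u=u_h(\y)$. Since $\y$ is Pareto optimal, every $u'\in\cP_h$ has a coordinate with $f_j(u')\ge y_j$. In that coordinate $f_j(u)-f_j(u')\le\delta(h)$. So $u\in\cS'$. Every node counted by $\kappa_\eta(u)$ satisfies $\f(u')\preceq\y+3\delta(h)$. So $\kappa_\eta(u)\le L_h$ and $u\in\cS$.

Now let $u\in\cS'$ be arbitrary, and let $\y\in\Y^*$. Since $u_h(\y)\in\cP_h$, there is a $j$ with
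\[
f_j(u)\le f_j(u_h(\y))+\eta\le y_j+3\delta(h).
\]
Hence $\cS'\subseteq\G_h$. Finally, let $u\in\cS$. As $\eta\ge\delta(h)$, at most $\kappa_\eta(u)\le L_h$ nodes $u'\in\cS$ satisfy $\f(u')\preceq\f(u)+\delta(h)$. So $\cS$ is sparse.
\end{proof}

\begin{thm}[$\ind$ for \alg{MO-COO}]\label{thm:main}
Assume \ref{a1} and \ref{a2}, and put $k_l=\lfloor\log_2(1/\delta(l))\rfloor$. Run \alg{MO-COO} with a budget of $v$ evaluations.
\begin{enumerate}[label=(\alph*)]
\item Suppose that for each $l<h$ we have $W_l\le B_{l,k_l}$ or $|\G_l|\le B_l$. Then for every $\y\in\Y^*$ there is a $\z\in\Y_*^v$ with $z_j\le y_j+\delta_j(h)$ for all $j$. In particular,
\[
\ind(\Y_*^v)\le\delta(h).
\]
\item Suppose that $|\mathcal I_j^l|\le B_l$ for all $j$ and all $l<h$. Then $\ind(\Y_*^v)\le\Psi+\delta(h)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We show by induction on $l\le h$ that $\cP_l$ contains all guides of depth $l$. This is true for $l=0$. Suppose that it is true for some $l<h$. Apply Lemma~\ref{lem:step} at depth $l$ with $\eta=2^{-k_l}\in[\delta(l),2\delta(l))$. Whatever the tie-breaking, $\cS'$ is an initial segment of the order in (S2), and $\cS$ is an initial segment of the order in (S3) for $k=k_l$. By hypothesis, one of these sets fits in its quota. So all guides of depth $l$ are expanded, which completes the induction. The claim now follows from \ref{a2}, because every evaluated vector is weakly dominated by a member of $\Y_*^v$.

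(b) The guide of $\f(\x_j^*)$ at depth $l$ lies in $\mathcal I_j^l$, and $\cP_l\cap\mathcal I_j^l$ is an initial segment of the $j$th order in (S1). The same induction shows that $u_h(\f(\x_j^*))$ is evaluated. So for each $j$ there is a $\z\in\Y_*^v$ with $\z\preceq\f(\x_j^*)+\delta(h)$. By the definition of $\Psi$, every $\y\in\Y^*$ satisfies $\f(\x_j^*)\preceq\y+\Psi$ for some $j$.
\end{proof}

\begin{cor}[Rates]\label{cor:rates}
Assume also that $\delta(h)=\Theta(\gamma^h)$ for some $\gamma\in(0,1)$, and let $d\ge0$ satisfy $\max_j|\mathcal I_j^h|=O(\delta(h)^{-d})$. One run of \alg{MO-COO} satisfies all of the following:
\begin{align}
\ind(\Y_*^v)&\le\begin{cases}O\bigl((\ln^2v/v)^{1/w}\bigr)&\text{if }w>0,\\ \exp\bigl(-\Omega(\sqrt v/\ln^2v)\bigr)&\text{if }w=0;\end{cases}\label{eq:ratew}\\
\ind(\Y_*^v)&\le\begin{cases}O\bigl((\ln v/v)^{1/d_P}\bigr)&\text{if }d_P>0,\\ \exp\bigl(-\Omega(v/\ln^2v)\bigr)&\text{if }d_P=0;\end{cases}\label{eq:ratez}\\
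\ind(\Y_*^v)&\le\Psi+\begin{cases}O\bigl((\ln v/v)^{1/d}\bigr)&\text{if }d>0,\\ \exp\bigl(-\Omega(v/\ln^2v)\bigr)&\text{if }d=0.\end{cases}\label{eq:rated}
\end{align}
The constants depend only on $K$, $m$, $\gamma$, the exponent, and the constants in the hypotheses. They can be chosen uniformly when $\gamma$ ranges over a compact subset of $(0,1)$ and the exponent over a compact subset of $(0,\infty)$.
\end{cor}

\begin{proof}
Let $w>0$ and $W_l\le C\delta(l)^{-w}$. For $A\ge1$, put $\epsilon=(A\lambda^2/v)^{1/w}$, and let $h$ be the first depth with $\delta(h)\le\epsilon$. For $l<h$ we have $v^{-1/w}<\delta(l)\le\delta(0)$. Hence $l$ and $|k_l|$ are $O(\lambda)$, with a constant independent of $A$. By~\eqref{eq:pi}, $T\pi(l)\pi(|k_l|)/4\ge cv/\lambda^2$ for some $c>0$ independent of $A$. On the other hand, $W_l\le C\epsilon^{-w}=Cv/(A\lambda^2)$. Take $A=\max(1,C/c)$. As $W_l$ is an integer, $W_l\le B_{l,k_l}$, and Theorem~\ref{thm:main}(a) gives $\ind(\Y_*^v)\le\epsilon$. All the constants here are uniform as claimed.

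Let $w=0$, and put $h=\lfloor c\sqrt v/\lambda^2\rfloor$ with $0<c\le1$. For large $v$ we have $h\ge\lambda$. For $l<h$ we then have $|k_l|=O(h)$, so $1/\pi(l)$ and $1/\pi(|k_l|)$ are $O(h\lambda^2)$ by~\eqref{eq:pi}. Thus $T\pi(l)\pi(|k_l|)/4=\Omega(c^{-2})$, which exceeds $C$ when $c$ is small. Theorem~\ref{thm:main}(a) gives the bound $\delta(h)$.

For~\eqref{eq:ratez} and~\eqref{eq:rated}, the quota $B_l$ contains only one weight. The same arguments apply with $A\lambda/v$ in place of $A\lambda^2/v$, and with $h=\lfloor cv/\lambda^2\rfloor$.
\end{proof}

The bound~\eqref{eq:rated} uses only the quantities of~\eqref{eq:old}. It counts evaluations, and it drops the factor $1+2C_k\delta_k^{-d_k}$. When the $\delta_j$ coincide and some $d_k\ge1$, that factor prevents even the second term of~\eqref{eq:old} from tending to zero. The bound~\eqref{eq:ratez} comes from combining the scheme of~\cite{bartlett} with the Pareto gap. The main result is~\eqref{eq:ratew}.

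\subsection{Asymptotic Performance}

The finite-time bounds give convergence that is uniform over the front, with no assumption on dimensions.

\begin{cor}[Consistency]
Under \ref{a1} and \ref{a2}, \alg{MO-COO} satisfies $\ind(\Y_*^v)\to0$ as $v\to\infty$. If $h_{max}$ is non-decreasing, unbounded and $o(t)$, then \alg{MO-SOO} satisfies $\ind(\Y_*^t)\to0$ as $t\to\infty$.
\end{cor}

\begin{proof}
Fix $h$. By~\eqref{eq:pi}, $B_l\to\infty$ for each $l<h$, while $L_l\le|\G_l|\le K^l$. So the hypotheses of Theorems~\ref{thm:main}(a) and~\ref{thm:mosoo} hold for all large $v$ and $t$. Now let $h\to\infty$.
\end{proof}

\subsection{Lower Bounds}

In this section an algorithm may be randomized and may evaluate any $v$ points of $\mathcal X=[0,1]^n$. It returns a subset $\Y_*^v$ of the vectors it has evaluated. Widths refer to the dyadic partition.

\subsubsection{Optimality of the Rate}

Let $\mathcal F(\alpha,w,C)$ be the class of $\f:[0,1]^n\to\mathbb R^m$ such that, with $\delta_j(h)=5\cdot2^{-\alpha h}$,
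\[
\|\f(\x)-\f(\x')\|_\infty\le5\|\x-\x'\|_\infty^\alpha\quad\text{for all }\x,\x',\qquad W_h\le C\delta(h)^{-w}\quad\text{for all }h.
\]
These problems satisfy \ref{a1} and \ref{a2}, as well as the stronger assumptions of~\cite{mosoo}.

\begin{thm}[Lower bound]\label{thm:lower}
Let $m\ge2$, $n\ge1$ and $n-1<w_0<w_1<n$. There are constants $C,c,v_0>0$ with the following property. For every $v\ge v_0$ and every algorithm, there are $\alpha\in[\frac12,1]$, $w\in[w_0,w_1]$ and $\f\in\mathcal F(\alpha,w,C)$ such that, with probability at least $1/2$,
\[
\ind(\Y_*^v)\ge c\,(\ln^2v/v)^{1/w}.
\]
\end{thm}

By Corollary~\ref{cor:rates}, \alg{MO-COO} attains this order on all these classes at once. Every open interval of positive exponents contains an admissible $[w_0,w_1]$ for some $n$.

The proof builds one problem with order $\ln^2v$ types of plateaus, one type for each pair of a depth and a tolerance. A new Pareto point can be hidden in any plateau. The main point is that, wherever it is hidden, all types together contribute no more width than a constant number of types would.

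\begin{proof}
Repeating an objective changes none of the quantities involved, so let $m=2$. Implicit constants depend only on $n,w_0,w_1$, and $v$ is large.

\medskip\noindent\emph{Step 1: parameters.}
Put $\sigma=n-w_0\in(0,1)$ and $\mu=(1+\sigma)/2$. Choose an integer $a\ge1$ with $\tau:=n/(n+a)\le\sigma$. Choose $\theta\in(0,1/4)$ so small that $w_0/(1-\theta)\le w_1$ and
\begin{align}
\sigma+(n+a)\theta&<1,\label{eq:t1}\\
(\sigma+n\theta)\mu&<\sigma,\label{eq:t2}\\
\sigma+2(a+1)\theta&<(1-2\theta)\mu,\label{eq:t3}\\
2(a+1)\theta&<\bigl(1-\sigma-(n+2)\theta\bigr)\mu.\label{eq:t4}
\end{align}
This is possible because each inequality is strict at $\theta=0$. Let $H$ be the least positive integer with $\theta^2H^22^{w_0H}\ge4v$. Put $V=2^{w_0H}$ and $N=\lfloor\theta H\rfloor$. Then $H=\Theta(\ln v)$ and $V=O(v/\ln^2v)$.

A \emph{type} is a pair $(p,q)\in\{0,\dots,N\}^2$. Its multiplicity, length and gap are
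\[
M_{p,q}=2^{ap+q},\qquad \ell_{p,q}=\frac{V2^{-n(H+p)}}{M_{p,q}},\qquad\epsilon_q=2^{q-H}.
\]
Let $J=\sum_{p,q}M_{p,q}\le4\cdot2^{(a+1)\theta H}$. Assign types to the indices $1,\dots,J$ so that $(p,q)$ occurs $M_{p,q}$ times. Put $\rho=2^{-\sigma H}/J^2$ and $D=2J\rho$. By~\eqref{eq:t3},
\begin{equation}\label{eq:sep}
\epsilon_q\le5\cdot2^{-(1-2\theta)\mu H}\le\rho/10\qquad\text{for all }q\le N.
\end{equation}

\medskip\noindent\emph{Step 2: the base problem.}
For an index $i$ of type $(p,q)$, define
\[
\y^i=\rho\,(i-1,\,J-i),\qquad\z^i=\y^i+(\rho/2,\,\epsilon_q).
\]
These points lie in $[0,D/2]^2$. We define a curve $\Gamma:[0,1]\to\mathbb R^2$ that starts at $(D,D)$. For $i=1,\dots,J$ in turn, it goes to $\y^i$, returns to $(D,D)$, goes to $\z^i$, rests there for the length of the type of $i$, and returns to $(D,D)$. Each of these $4J$ \emph{legs} is traversed at constant velocity in time $D$. The total time used is
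\[
\Lambda=4JD+\sum_{p,q}M_{p,q}\ell_{p,q}\le\bigl(8+2(N+1)\bigr)2^{-\sigma H}\le H2^{-\sigma H}<1.
\]
On a final leg, from time $\Lambda$ to time $1$, the curve has velocity $(1,1)$.

Let $\f^0(\x)=\Gamma(x_1)$. The slab on which the curve rests at $\z^i$ is called \emph{plateau} $i$. On each leg, both coordinates move in the same direction with speeds in $[\frac12,1]$. So $\f^0$ is $1$-Lipschitz. Also, at time distance $s$ from the lower end of a leg,
\begin{equation}\label{eq:leg}
\f^0\succeq\y^i+s/2\quad\text{for some }i.
\end{equation}
Every value of $\f^0$ is weakly dominated by some $\y^i$.

\medskip\noindent\emph{Step 3: hiding a Pareto point.}
By~\eqref{eq:t1}, $\ell_{p,q}2^{H+p}=2^{(1-\sigma)H-(n+a-1)p-q}\ge1$. So a plateau of type $(p,q)$ contains at least $\frac12\ell_{p,q}2^{n(H+p)}$ disjoint open cubes of side $2^{-(H+p)}$. This gives at least $V/2$ cubes per type, and at least $(N+1)^2V/2\ge2v$ cubes in all. Hence there is a cube $Z$ that the algorithm, run on $\f^0$, misses with probability at least $1/2$.

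From now on, $\boldsymbol\xi$ is the center of $Z$, $i^\circ$ is its plateau, and $(p,q)$ is the type of that plateau. Put
\[
h=H+p,\qquad\alpha=\frac{H-q}h,\qquad w=\frac{w_0H}{H-q},\qquad\omega=\alpha w=\frac{w_0H}{h}.
\]
Then $w\in[w_0,w_1]$ and
\begin{equation}\label{eq:par}
1-2\theta\le\alpha\le1,\qquad\sigma\le n-\omega\le\sigma+n\theta,\qquad V=2^{\omega h},\qquad\epsilon_q=2^{-\alpha h}=V^{-1/w}.
\end{equation}
Define $\f=\f^0-(0,\beta)$, where
\[
\beta(\x)=2\epsilon_q\max\bigl(0,\,1-2^{h+1}\|\x-\boldsymbol\xi\|_\infty\bigr).
\]
Between two points at distance $r$, the function $\beta$ changes by at most $2\epsilon_q\min(1,2^{h+1}r)\le2\epsilon_q(2^{h+1}r)^\alpha\le4r^\alpha$. So $\f$ satisfies the H\"older condition of the class.

Let $\y^\circ=\f(\boldsymbol\xi)=\y^{i^\circ}+(\rho/2,-\epsilon_q)$. By~\eqref{eq:sep}, the vectors $\y^1,\dots,\y^J,\y^\circ$ are pairwise incomparable. Every value of $\f$ is weakly dominated by one of them, so they form the Pareto front of $\f$.

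Since $\f=\f^0$ outside $Z$, the algorithm run on $\f$ also misses $Z$ with probability at least $1/2$. In that event, each vector it returns is weakly dominated by some $\y^i$. For $i\le i^\circ$ we have $y_2^i\ge y_2^\circ+\epsilon_q$. For $i>i^\circ$ we have $y_1^i\ge y_1^\circ+\rho/2\ge y_1^\circ+\epsilon_q$. Therefore
\[
\ind(\Y_*^v)\ge\epsilon_q=V^{-1/w}\ge c\,(\ln^2v/v)^{1/w}.
\]
It remains to prove that $W_l=O(2^{\omega l})$ for every depth $l$. This suffices because $2^{\omega l}=(\delta(l)/5)^{-w}$.

\medskip\noindent\emph{Step 4: the width at depths $l\le\mu H$.}
We begin with facts that hold at any depth $l$. Write $\delta=\delta(l)$ and $E=\delta2^{nl}=5\cdot2^{(n-\alpha)l}$. A slab in which $x_1$ ranges over an interval of length $s$ contains at most
\[
(s2^l+1)2^{(n-1)l}\le s2^{nl}+E
\]
representative points of depth $l$. By~\eqref{eq:leg}, a node of $\G_l$ on a leg is within time $6\delta$ of its lower end. So each leg carries at most $7E$ nodes of $\G_l$. By~\eqref{eq:par} and~\eqref{eq:t4},
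\begin{equation}\label{eq:slack}
\omega-(n-\alpha)\ge1-\sigma-(n+2)\theta>0,
\end{equation}
and hence $E\le5\cdot2^{\omega l}$.

Now let $l\le\mu H$. Counting all nodes with $x_1\le\Lambda$, and the nodes of $\G_l$ on the final leg, gives $W_l\le\Lambda2^{nl}+8E$. By~\eqref{eq:t2},
\[
\Lambda2^{(n-\omega)l}\le H2^{((\sigma+n\theta)\mu-\sigma)H}\le1.
\]
Thus $W_l=O(2^{\omega l})$.

\medskip\noindent\emph{Step 5: the width at depths $l>\mu H$.}
Here $\delta\le\rho/10$ by~\eqref{eq:sep}, and $J^2E=O(2^{\omega l})$ by~\eqref{eq:t4} and~\eqref{eq:slack}. The legs together carry $O(JE)$ nodes of $\G_l$.

On plateau $i$ we have $f_1=y_1^i+\rho/2$ and $f_2\ge y_2^i-\rho/10$. No node of this plateau satisfies $\f(u)\preceq\y^{i'}+3\delta$: the first coordinate excludes $i'\le i$, and the second excludes $i'>i$. In the same way, a node of this plateau can satisfy $\f(u)\preceq\y^\circ+3\delta$ only if $i=i^\circ$. Let $L^\circ$ be the number of nodes of plateau $i^\circ$ that do so. By Lemma~\ref{lem:width}(a), all other nodes counted in the definition of $L_l$ are nodes of $\G_l$ on legs. Hence
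\[
L_l\le L^\circ+O(JE).
\]
As $f_1$ is constant on a plateau, Lemma~\ref{lem:width}(c) shows that a sparse set has at most $L_l$ nodes on each plateau.

\emph{Case 1: $3\delta<2\epsilon_q$.} On plateau $i^\circ$ we have $f_2(\x)-y_2^\circ=2\epsilon_q\min(1,2^{h+1}\|\x-\boldsymbol\xi\|_\infty)$, and $\epsilon_q2^h\ge1$. So the nodes counted by $L^\circ$ lie within distance $\delta$ of $\boldsymbol\xi$, and $L^\circ\le3E$. It follows that $W_l\le O(JE)+JL_l=O(J^2E)=O(2^{\omega l})$.

\emph{Case 2: $3\delta\ge2\epsilon_q$.} Then $2^{\alpha(l-h)}\le15/2$, so $l\le h+6$. We use the bound $L^\circ\le\ell_{p,q}2^{nl}+E$. A plateau of type $(p',q')$ can meet $\G_l$ only if $\epsilon_{q'}\le3\delta$. For plateau $i^\circ$ this holds by the case assumption, and for any other plateau $i$ it holds because $\Delta(\z^i)\ge\epsilon_{q'}$. The number of nodes of a sparse set on such a plateau is at most
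\[
\min\bigl(\ell_{p',q'}2^{nl}+E,\ L_l\bigr)\le\min(\ell_{p',q'},\ell_{p,q})\,2^{nl}+O(JE).
\]
Put $r=p'-p$ and $s=q'-q$. Then
\[
M_{p',q'}\ell_{p',q'}=V2^{-nh}2^{-nr},\qquad M_{p',q'}\ell_{p,q}=V2^{-nh}2^{ar+s},
\]
and the condition $\epsilon_{q'}\le3\delta$ reads $2^s\le15\cdot2^{\alpha(h-l)}$. Summing over legs and plateaus gives
\[
W_l\le O(J^2E)+V2^{-n(h-l)}\sum_{s\in\mathbb Z:\ 2^s\le15\cdot2^{\alpha(h-l)}}\ \sum_{r\in\mathbb Z}\min\bigl(2^{-nr},2^{ar+s}\bigr).
\]
The two terms of the minimum agree at the real number $r=-s/(n+a)$, where they equal $2^{\tau s}$. The minimum decays geometrically on both sides, so the inner sum is at most $4\cdot2^{\tau s}$. The double sum is therefore $O(2^{\tau\alpha(h-l)})$. Using $V=2^{\omega h}$, we obtain
\[
W_l\le O(2^{\omega l})+O\bigl(2^{\omega l}\,2^{-(n-\omega-\tau\alpha)(h-l)}\bigr).
\]
Since $\tau\alpha\le\sigma\le n-\omega$, the coefficient $n-\omega-\tau\alpha$ lies in $[0,n]$. Also $h-l\ge-6$. Hence $W_l=O(2^{\omega l})$, and $\f\in\mathcal F(\alpha,w,C)$ for a constant $C$ independent of $v$.
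\end{proof}

\begin{remark}[Where the logarithms come from]
Suppose that $\alpha$, $w$ and $C$ are known. Use only (S3), with $\eta=\delta(h)$ and quota $\lfloor C\delta(h)^{-w}\rfloor$. By Lemma~\ref{lem:step}, this reaches indicator $\delta(h)$ with $O(\delta(h)^{-w})$ evaluations, which is the rate $O(v^{-1/w})$. Conversely, run the proof above with $N=0$ and with $H$ the least integer such that $2^{w_0H}\ge4v$. It gives the lower bound $\Omega(v^{-1/w_0})$ on the single class $\mathcal F(1,w_0,C)$. The factor $\ln^2v$ is thus the price of adaptation. For $m=1$ we have $W_h=|\G_h|$, and~\eqref{eq:ratez} shows that one logarithm suffices.
\end{remark}

\subsubsection{Objective-Wise Dimensions and Rank-Based Algorithms}

One might hope to delete $\Psi$ from~\eqref{eq:rated}. This is impossible for every algorithm.

\begin{prop}\label{prop:dims}
For every algorithm and every $v$, there is a $2$-Lipschitz $\f:[0,1]^n\to\mathbb R^2$ with the following properties. With $\delta_j(h)=2^{-h}$, all $|\mathcal I_j^h|$ are bounded by a constant depending only on $n$. Yet, with probability at least $1/2$, $\ind(\Y_*^v)\ge1/(6\lceil(2v)^{1/n}\rceil)$.
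\end{prop}

\begin{proof}
Let $r$ be the stated bound and $g(\x)=\frac1n\sum_ix_i$. The set $[\frac13,\frac23]^n$ contains at least $2v$ disjoint open cubes of side $2r$. The algorithm, run on $(g,-g)$, misses one of them with probability at least $1/2$. Let $\boldsymbol\xi$ be its center, and put $\beta(\x)=\max(0,r-\|\x-\boldsymbol\xi\|_\infty)$ and $\f=(g-\beta,-g-\beta)$. The point $\boldsymbol\xi$ minimizes $f_1+f_2$, with value $-2r$, so it is Pareto optimal. Outside the cube $f_1+f_2=0$. A run that misses the cube therefore has indicator at least $r$.

Since $r\le1/6$, we have $f_1\ge g/2$ and $f_2+1\ge(1-g)/2$. Hence $f_j(\x)-f_j(\x_j^*)\ge\|\x-\x_j^*\|_\infty/(2n)$, where $\x_1^*=(0,\dots,0)$ and $\x_2^*=(1,\dots,1)$. This gives $|\mathcal I_j^h|\le(2n+1)^n$.
\end{proof}

Call an algorithm \emph{rank-based} if its queries depend on past values only through the signs of the differences $f_j(\x)-f_j(\x')$. This includes \alg{SOO}, \alg{SequOOL}, and \alg{MO-SOO} with any $h_{max}$. Lower bounds for comparison-based MOO were studied by Teytaud~\cite{teytaud}. The next result separates these algorithms from \alg{MO-COO}.

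\begin{prop}\label{prop:rank}
Consider the $2$-Lipschitz problems $\f:[0,1]\to\mathbb R^2$ with $\Psi=0$ and $W_h\le42$ for all $h$, where $\delta_j(h)=2^{-h}$. On all of them, \alg{MO-COO} has indicator at most $\exp(-\Omega(\sqrt v/\ln^2v))$. For every rank-based algorithm and every $v$, one of them gives $\ind(\Y_*^v)\ge1/(2v)$ with probability at least $1/2$.
\end{prop}

\begin{proof}
The first claim is~\eqref{eq:ratew}. For the second, put $\epsilon=1/(8v)$ and take $2v$ disjoint open intervals of length $4\epsilon$ in $[0,1]$. The algorithm, run on $(x,-x)$, misses one of them with probability at least $1/2$. Call it $Z$, and let $\xi$ be its center. With $s=x-\xi$ and $\beta=\max(0,2\epsilon-|s|)$, define
\[
f_1=\max(s,\epsilon s)-\beta,\qquad f_2=\max(-s,-\epsilon s)-\beta.
\]
Both functions are $2$-Lipschitz and at least $-2\epsilon$, with equality at $\xi$. So $\Y^*=\{(-2\epsilon,-2\epsilon)\}$ and $\Psi=0$. Since $\max_jf_j+2\epsilon\ge|s|$, we have $L_h\le7$. Every node of $\G_h$ has some $f_j$ in $[-2\epsilon,-2\epsilon+3\delta(h)]$. Six applications of Lemma~\ref{lem:width}(c) give $W_h\le42$.

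On the complement of $Z$, $f_1$ is strictly increasing and $f_2$ is strictly decreasing. Until it enters $Z$, the algorithm therefore behaves on $\f$ as it does on $(x,-x)$. So it misses $Z$ with probability at least $1/2$. Outside $Z$ we have $\max_jf_j+2\epsilon\ge4\epsilon=1/(2v)$.
\end{proof}

\subsection{Illustration}\label{sec:illust}

Both examples use the dyadic partition of $[0,1]^n$. Implicit constants may depend on $n$.

\emph{The example of~\cite{mosoo}, with unit exponents.} Let $f_1=\|\x-0.25\|_\infty$, $f_2=\|\x-0.75\|_\infty$ and $\delta_j(h)=2^{-h}$. The front is $\{(s,\frac12-s):0\le s\le\frac12\}$, and $\Psi=1/4$. So the bound~\eqref{eq:old} stays above $1/4$ forever.

If $\f(\x)\preceq(s,\frac12-s)+\epsilon$, then $|x_i-0.25-s|\le\epsilon$ for all $i$. Hence $L_h\le7^n$, so $b=0$ and $w=1$ by Lemma~\ref{lem:width}(b). Corollary~\ref{cor:rates} gives $\ind(\Y_*^v)=O(\ln^2v/v)$ for every $n$. In the other direction, $f_1+f_2\ge\frac12$, so one feasible vector covers, within $\epsilon$, an interval of values of $s$ of length at most $2\epsilon$. No set of $v$ vectors has indicator below $1/(4v)$.

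\emph{The benchmark ZDT2~\cite{zdt}.} For $n\ge2$, let
\[
f_1=x_1,\qquad f_2=g-x_1^2/g,\qquad g=1+\frac9{n-1}\sum_{i\ge2}x_i .
\]
Take $\delta_j(h)=c2^{-h}$, where $c\ge1$ is a Lipschitz constant of $\f$. The front is $\{(s,1-s^2):0\le s\le1\}$. The $2^{(n-1)h}$ cells that touch the face $x_1=0$ lie in $\mathcal I_1^h$ and in $\G_h$. So $d_1$ and $d_P$ are at least $n-1$, and~\eqref{eq:ratez} gives no better than $v^{-1/(n-1)}$.

The width is much smaller. Put $\epsilon=3\delta(h)$ and note that $f_2\ge g-x_1^2$. The region $g-1\le5\epsilon$ contains $O(2^h)$ nodes of depth $h$. If $\f(\x)\preceq(s,1-s^2)+\epsilon$, then $g-1\le x_1^2-s^2+\epsilon\le3\epsilon$. Hence $L_h=O(2^h)$. Next take a node of $\G_h$ with $x_1>2\epsilon$, and compare it with the Pareto point at $s=x_1-2\epsilon$. Since $f_1-s>\epsilon$, we must have $f_2\le1-s^2+\epsilon$, and so $g-1\le5\epsilon$. The remaining nodes of $\G_h$ have $f_1\in[0,6\delta(h)]$, and a sparse set contains at most $6L_h$ of them by Lemma~\ref{lem:width}(c). Thus $W_h=O(2^h)$ and $w=1$. Again $\ind(\Y_*^v)=O(\ln^2v/v)$ for every $n$.

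\section{Conclusion}\label{sec:concl}

The offset in the finite-time bound for \alg{MO-SOO} can be removed by following every point of the Pareto front. When cost is measured in evaluations, selecting nodes by crowding gives the rate $(\ln^2v/v)^{1/w}$ without knowledge of the smoothness. Under unknown smoothness this rate is minimax optimal up to a constant factor. Neither objective-wise dimensions nor rank information alone can give the same guarantees.

The optimality proved here is over classes of problems, so a particular problem may admit a faster method. We have not shown that the rate for $w=0$ is optimal. The constants can grow exponentially with $n$, and we have not tested \alg{MO-COO} numerically.

\end{document}
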